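# Local Maximum Likelihood Makes Nearest Neighbour Gaussian Process Regression Spatially Adaptive and Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbour Gaussian process regression ($GPnn$) predicts from the $m$ training points closest to the test point. Recent theory shows that its error becomes insensitive to the hyperparameters, and recommends estimating them once and cheaply. Moving-window kriging does the opposite and refits them at every test point. We prove that refitting improves the convergence rate by a power of the sample size $n$. For a Matérn kernel whose kernel scale, lengthscale and noise variance maximise the local likelihood, we establish a local oracle inequality for every bounded regression function. From it we determine the exact order of the worst-case $L_2$-risk over Besov classes as a function of $n$ and $m$. With $m$ chosen by validation, the predictor attains the minimax rate $n^{-2s/(2s+d)}$ over $B^s_{p,\infty}$, with no logarithmic loss, for all $1\le p\le\infty$ and $d/p<s<\nu$, where $\nu$ is the kernel smoothness. For $p<2$, every Gaussian process predictor with fixed hyperparameters is polynomially slower, and so is $GPnn$ with global hyperparameters chosen by an oracle. Local fitting also calibrates the predictive variance under heteroscedastic, non-Gaussian noise.

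## 1 Introduction

Gaussian process ($GP$) regression supplies predictions and error bars in closed form, at a cost that is cubic in the number of observations. A simple way to reduce this cost is to condition each prediction on its $m$ nearest neighbours. This idea underlies the $NNGP$ models of spatial statistics (Datta et al., 2016) and the $GPnn$ method of machine learning (Allison et al., 2023).

Practice is divided on how to set the hyperparameters. Allison, Maciazek and Stephenson (2026) prove that the mean squared error of $GPnn$ becomes flat over compact hyperparameter sets, and that fixed hyperparameters attain Stone's rate for Hölder exponents up to one. They conclude that one rough global estimate is enough. In contrast, moving-window kriging (Haas, 1990; Kuusela and Stein, 2018) and local approximate $GP$s (Gramacy and Apley, 2015) fit a new stationary model around each test point. The hope is that these fits will follow a function that is smooth in some places and rough in others. This raises three questions.

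- Does local fitting improve on the best global hyperparameters, and by how much?
- Can a stationary kernel and the ordinary likelihood match wavelet thresholding on spatially inhomogeneous functions?
- How should the neighbourhood size be chosen when it serves for both fitting and prediction?

We answer them for Matérn kernels. Write $m_*=n^{2s/(2s+d)}$ and $s'=s-d(1/p-1/2)_+$.

1. **A local oracle inequality.** On each region of the size of a neighbourhood, local maximum likelihood achieves, up to a constant, the best trade-off between approximation error and degrees of freedom available there (Theorem 1).

2. **Calibration.** The predictive variance converges to the noise variance at the test point. No calibration set is needed (Theorem 2).

3. **Exact convergence rates.** The worst-case risk over a ball of $B^s_{p,\infty}$ is of order
$$\frac1m+\frac1m\Big(\frac m{m_*}\Big)^{\frac{2s+d}{2s'+d}}.$$
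This is minimax at $m\asymp m_*$, and validation achieves the same rate (Theorem 3 and Corollary 4).

4. **A polynomial gap.** For $p<2$, global hyperparameters cannot improve on $n^{-2s'/(2s'+d)}$ (Theorem 5). For functions of bounded variation on the line, local fitting improves $n^{-1/2}$ to $n^{-2/3}$.

Sections 3–6 state the assumptions and results. The appendices contain the full proofs.

## 2 Prior Work

The closest work is Allison et al. (2026), whose predictor and performance criteria we adopt. Their hyperparameters do not vary with the test point. Kassi et al. (2026) obtain contraction rates for banded $GP$ approximations with a global rescaling. Local covariance fitting was developed in the methodological papers cited above and by Anderes and Stein (2011). We know of no minimax risk theory for the resulting predictors.

The rates themselves are classical. Donoho and Johnstone (1998) showed that linear estimators are suboptimal over Besov classes with $p<2$, while wavelet shrinkage is rate optimal. Variable bandwidths (Lepski et al., 1997) and total variation penalties (Mammen and van de Geer, 1997) also adapt spatially. Banerjee and Sarkar (2026) use a Lepski-type choice of neighbourhood for local neural networks.

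Among Bayesian methods, Agapiou and Wang (2024) prove that Gaussian priors are limited to the linear rate and that Laplace priors can overcome it. Agapiou and Castillo (2024) obtain adaptation up to logarithms with heavy-tailed series priors. Szabó et al. (2023) combine $GP$ posteriors on a spatial partition, prove adaptation to global smoothness, and observe local adaptation numerically. Our contribution is to show that an existing $GP$ procedure, with no thresholding or sparsity prior, reaches the nonlinear rates exactly.

Several ideas in the proofs have earlier sources. Likelihood tuning of one global scale was analysed by Wahba (1985) and Sniekers and van der Vaart (2015), and Lemma B.1 is in that tradition. Such bounds control the average error over a window, whereas a moving window is used only at its centre. We bridge this gap with equivalent kernels (Silverman, 1984). Their decay is derived from smoothness under modulation, a device used for matrices by Gröchenig and Klotz (2010).

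## 3 Preliminaries

**Notation and Assumptions.** We observe i.i.d. pairs $(X_i,Y_i)$, $1\le i\le n$, with $Y_i=f(X_i)+\xi_i$. Predictions are assessed on $\Omega=[0,1]^d$.

- **(A.1)** The covariate density is bounded above on $\mathbb R^d$ and bounded away from zero on $[-1,2]^d$.
- **(A.2)** The function $f$ is measurable and $|f|\le B$.
- **(A.3)** The noise satisfies $\mathbb E[\xi\mid X]=0$ and $\mathbb E[e^{\xi^2/K^2}\mid X]\le2$ for some $K$. The variance $\sigma^2(x)=\mathbb E[\xi^2\mid X=x]$ is continuous and positive.
- **(A.4)** The kernel $c_\ell$ is the Matérn correlation with fixed smoothness $\nu>0$ and lengthscale $\ell\in[\ell_0,\ell_1]\subset(0,\infty)$.
- **(A.5)** The neighbourhood size satisfies $e^{\sqrt{\log n}}\le m\le n/\log n$.

These hold throughout, and all bounds are for sufficiently large $n$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,\nu,\ell_0,\ell_1,B,s,p$ and the law of $(X,\xi)$. They do not depend on $n,m,f$ or the test point.

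Put $r=\nu+d/2$ and $\kappa=\sqrt{2\nu}/\ell$. The reproducing kernel Hilbert space of $c_\ell$ is the Sobolev space $\mathcal H$ of order $r$ on $\mathbb R^d$. Its norm is $\|g\|_\ell=\|J_\ell g\|_{L_2}$, where $J_\ell$ is the Fourier multiplier with symbol $C_{d,\nu}\kappa^{-\nu}(\kappa^2+|\omega|^2)^{r/2}$. These norms are uniformly equivalent to $\|g\|_{\mathcal H}:=\|g\|_{\ell_0}$.

**$GPnn$ Predictive Mean and Variance.** Let $\mathcal N(x)$ index the $m$ Euclidean nearest neighbours of $x$. The vectors $\mathbf y,\mathbf f,\boldsymbol\xi\in\mathbb R^m$ hold their responses, function values and noise. We parametrise the ratio of kernel scale to noise variance by a *resolution* $h$:
$$\lambda=\frac{\hat\sigma_f^2}{\hat\sigma_\xi^2}=\frac1{nh^{2r}}.$$
For $\theta=(h,\ell)$ and $i,j\in\mathcal N(x)$, define
$$M_\theta=\lambda[c_\ell(X_i,X_j)],\quad \mathbf k_\theta=\lambda[c_\ell(X_i,x)],\quad \mathbf w_\theta=(I+M_\theta)^{-1}\mathbf k_\theta,\quad v_\theta=\lambda-\mathbf k_\theta^T\mathbf w_\theta.$$
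The predictive mean is $\mathbf w_\theta^T\mathbf y$. The posterior variance of $f(x)$ is $\hat\sigma_\xi^2v_\theta$, and the predictive variance is $\hat\sigma_\xi^2(1+v_\theta)$.

**Local Hyperparameter Estimation.** Let
$$H=(m/n)^{1/d},\qquad h_-=(\log^2n/n)^{1/d},\qquad\Theta=[h_-,H]\times[\ell_0,\ell_1].$$
The resolution thus ranges from just above the design spacing to the order of the neighbourhood radius. At each $x$ we maximise the likelihood of $\mathbf y\sim N(0,\hat\sigma_\xi^2(I+M_\theta))$ over $\theta\in\Theta$ and $\hat\sigma_\xi^2>0$. Equivalently, $\hat\theta(x)$ is a measurable minimiser of
$$L(\theta)=m\log\mathrm{RSS}_\theta+\Lambda_\theta,\qquad \mathrm{RSS}_\theta=\mathbf y^T(I+M_\theta)^{-1}\mathbf y,\qquad\Lambda_\theta=\log\det(I+M_\theta).$$
*Locally tuned $GPnn$* returns
$$\hat f_m(x)=\mathbf w_{\hat\theta}^T\mathbf y,\qquad\hat\sigma^2(x)=\mathrm{RSS}_{\hat\theta}/m,\qquad\hat V(x)=\hat\sigma^2(x)v_{\hat\theta}.$$

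### 3.1 $L_2$-risk, Besov Classes and Optimal Convergence Rates

The risk is $\mathcal R(\hat f,f)=\mathbb E\int_\Omega(\hat f-f)^2dx$. By (A.1), integrating against the covariate law on $\Omega$ changes it by a bounded factor.

Fix an orthonormal basis $\{\psi_{jk}\}_{j\ge0}$ of compactly supported wavelets, with more than $r$ continuous derivatives and vanishing moments. The scaling functions are included at level $0$. Write $f_{jk}=\int f\psi_{jk}$. Then $\|g\|_{\mathcal H}^2\asymp\sum4^{jr}g_{jk}^2$ (Meyer, 1992).

The symbol $\mathcal F$ denotes either of two classes.

- The Besov ball, for $1\le p\le\infty$ and $d/p<s<\nu$:
$$\Big\{f:\ |f|\le B,\ \ \sup_j2^{j(s+d/2-d/p)}\|(f_{jk})_k\|_{p}\le B\Big\}.$$
- For $d=1$ and $\nu>1$, the functions with $|f|\le B$ and total variation at most $B$. Here we set $s=p=1$.

The case $p=\infty$ contains the Hölder classes. Smaller $p$ allows roughness to concentrate in small regions. Under Gaussian noise, every estimator has worst-case risk $\gtrsim n^{-2s/(2s+d)}=1/m_*$ over $\mathcal F$. This is Stone's (1982) bound, since $\mathcal F$ contains a ball of $s$-Hölder functions supported in $\Omega$.

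## 4 Local Adaptivity and Calibration of Locally Tuned $GPnn$

Partition $\Omega$ into congruent cubes $Q$, called *cells*, of side $\asymp H$. Let $Q^*$ be the $C_1H$-neighbourhood of $Q$. The constants are fixed in Appendix A. Define
$$\mathcal C_Q(f)=\inf_{h_-\le h\le H}\ \inf_{g\in\mathcal H}\Big\{(H/h)^d+n\|f-g\|_{L_2(Q^*)}^2+nh^{2r}\|g\|_{\mathcal H}^2\Big\}.$$
The first term counts the degrees of freedom at resolution $h$. The other two measure the approximation error at that resolution.

**Theorem 1 (Local Oracle Inequality).** *For every $f$ satisfying (A.2) and every cell $Q$,*
$$\mathbb E\int_Q\Big[(\hat f_m-f)^2+\hat V\Big]dx\ \lesssim\ \frac{\mathcal C_Q(f)}n.$$

**Proof Roadmap.** *Full proof:* Appendix D.

*Strategy.* We bound the fit and complexity selected by the likelihood in one window, and then pass from windows to their centres.

- Lemma B.1 gives the bound in one window, with exponential tails.
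- Lemma C.3 bounds the bias at the centre, simultaneously over all hyperparameters that fit well.
- Lemma A.3 bounds the noise, simultaneously over all hyperparameters of given complexity.

No union bound over test points is taken, which is why no logarithm appears. ∎

For a new response at $x$, the calibration coefficient and negative log-likelihood, conditional on the training data, are
$$CAL(x)=\frac{\sigma^2(x)+(\hat f_m(x)-f(x))^2}{\hat\sigma^2(x)+\hat V(x)},\qquad NLL(x)=\tfrac12\Big[\log\big(2\pi(\hat\sigma^2(x)+\hat V(x))\big)+CAL(x)\Big].$$
With global hyperparameters and growing $m$, the calibration limit is $\sigma^2(x)/\hat\sigma_\xi^2$ (Allison et al., 2026). No scalar correction makes this equal to one everywhere when the noise is heteroscedastic.

**Theorem 2 (Consistency and Calibration).** *Fix $f$ satisfying (A.2), and let $X_*$ be an independent test point with bounded density on $\Omega$. Then $\mathcal R(\hat f_m,f)\to0$ and, in probability,*
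$$\frac{\hat\sigma^2(X_*)}{\sigma^2(X_*)}\to1,\qquad CAL(X_*)\to1,\qquad NLL(X_*)\to\tfrac12\big[\log(2\pi\sigma^2(X_*))+1\big].$$

The last limit is the smallest value attainable by a Gaussian predictive distribution. The proof is in Appendix D.

## 5 Convergence Rates

**Theorem 3 (Exact Convergence Rates).** *Uniformly over $m$ in (A.5),*
$$\sup_{f\in\mathcal F}\mathcal R(\hat f_m,f)\ \lesssim\ \frac1m+\frac1m\Big(\frac m{m_*}\Big)^{\frac{2s+d}{2s'+d}}.$$
*If the noise is conditionally Gaussian, the reverse inequality also holds. In particular, $m\asymp m_*$ gives the minimax rate $n^{-2s/(2s+d)}$.*

**Proof Roadmap.** *Full proof:* Appendix E.

*Strategy.* We bound $\mathcal C_Q(f)$ by a sum over wavelet levels and average over the cells. For $p\le2$, the lower bound places in every cell a spike that is slightly too weak for the likelihood to resolve. ∎

For $p\ge2$ the risk is of order $1/m+1/m_*$, so an oversized neighbourhood does not affect the rate. For $p<2$ only $m\asymp m_*$ is optimal, because a larger window forces one resolution on regions that need different ones.

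**Corollary 4 (Adaptation).**

*(a) Take $m=\lceil n^{2\nu/(2\nu+d)}\rceil$. Suppose that $f$ agrees with a member of $\mathcal F$, with $p\ge2$, on a fixed open neighbourhood of a compact set $E\subset\Omega$. Then $\mathbb E\int_E(\hat f_m-f)^2\lesssim n^{-2s/(2s+d)}$, however rough $f$ is elsewhere.*

*(b) Clip $\hat f_m$ to $[-B,B]$. Among the powers of two satisfying (A.5), choose $m$ to minimise the squared error on the points in $\Omega$ of an independent sample of size $n$. The resulting predictor has worst-case risk $\lesssim n^{-2s/(2s+d)}$ over every class $\mathcal F$.*

Neither procedure uses $s$ or $p$. The proof is in Appendix E.

## 6 Global Hyperparameters Cannot Attain These Rates

**Theorem 5 (Lower Bounds for Global Tuning).** *Let $p<2$, so that $s'<s$.*

*(a) Every predictor $\sum_iw_i(x)Y_i$ whose weights depend only on $x$ and the covariates has worst-case risk $\gtrsim n^{-2s'/(2s'+d)}$ over $\mathcal F$.*

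*(b) There is $f_n\in\mathcal F$ such that, for every $m$ in (A.5) and every $\theta\in\Theta$, the $GPnn$ predictor that uses $\theta$ at all test points has risk $\gtrsim n^{-2s'/(2s'+d)}$ at $f_n$.*

Part (a) is the known linear barrier, which we reprove for our design in Appendix F. It covers the full $GP$ and $GPnn$ with any fixed kernel. Part (b) allows the global hyperparameters to be chosen with knowledge of $f$, or from any amount of set-aside data.

There is no conflict with the flatness theorem of Allison et al. (2026). That theorem compares absolute errors over a compact hyperparameter set. Here we compare risks that all tend to zero, and the kernel scale may vary across space by powers of $n$.

## 7 Summary and Conclusions

Refitting a stationary Matérn model in each neighbourhood makes $GPnn$ minimax optimal for spatially inhomogeneous functions and calibrates it under heteroscedastic noise. The neighbourhoods need be no larger than Stone's rate already requires. The same rates are out of reach for global tuning.

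The analysis has limits. The risk is measured away from the boundary of the covariate support, the lengthscale stays in a fixed interval, and the squared exponential kernel is not covered. We bound the size of the latent posterior variance but do not claim frequentist coverage for latent credible intervals.

## Appendix A. The Design and Some Key Inequalities

Let $\mathcal G$ be the event that every axis-parallel cube $P\subset[-1,2]^d$ of volume $|P|\ge(\log n)^{3/2}/n$ contains between $cn|P|$ and $Cn|P|$ covariates. Chernoff's bound on a slightly finer grid gives
$$\mathbb P(\mathcal G^c)\le Cn\exp(-c\log^{3/2}n),$$
which is smaller than every power of $1/n$. In Appendices A–C we condition on a design in $\mathcal G$.

The distance from any $x\in\Omega$ to its $m$-th neighbour then lies in $[c_1H,C_1H]$. Choose the side of the cells between $c_1H/(8\sqrt d)$ and $c_1H/(4\sqrt d)$. Let $Q'$ be the cube concentric with $Q$ and three times as wide. For every $x\in Q$,
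$$\{i:X_i\in Q'\}\subset\mathcal N(x)\subset\{i:X_i\in Q^*\}.$$
Define
$$\mu_Q=\frac1n\sum_{X_i\in Q'}\delta_{X_i},\quad S_\theta=M_\theta(I+M_\theta)^{-1},\quad D_\theta=(H/h)^d,\quad A_\theta=\mathbf f^T(I+M_\theta)^{-1}\mathbf f.$$
We use the standard kernel ridge identities
$$A_\theta=\min_{g\in\mathcal H}\Big\{\sum_{i\in\mathcal N(x)}(f-g)^2(X_i)+nh^{2r}\|g\|_\ell^2\Big\},\tag{1}$$
$$v_\theta=\min_{\mathbf w}q_\theta(\mathbf w)=\sup_{u\ne0}\frac{u(x)^2}{\sum_{i\in\mathcal N(x)}u(X_i)^2+nh^{2r}\|u\|_\ell^2},\tag{2}$$
where $q_\theta(\mathbf w)=\lambda\|c_\ell(x,\cdot)-\sum_iw_ic_\ell(X_i,\cdot)\|_\ell^2+|\mathbf w|^2$. The minimiser in (2) is $\mathbf w_\theta$. The minimiser $\bar f_{x,\theta}$ in (1) satisfies $\bar f_{x,\theta}(x)=\mathbf w_\theta^T\mathbf f$.

Let $\Delta$ be the distance between $\theta$ and $\theta'$ in the coordinates $(\log h,\log\ell)$. Comparing spectral densities gives
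$$M_\theta\preceq e^{C\Delta}M_{\theta'},\qquad q_\theta\le e^{C\Delta}q_{\theta'}.\tag{3}$$

**Lemma A.1 (Sampling).** *For $h_-/2\le h\le H$ and $u\in\mathcal H$,*
$$h^d\sup_{Q'}u^2\ \lesssim\ \int u^2d\mu_Q+h^{2r}\|u\|_{\mathcal H}^2\ \asymp\ \int_{Q'}u^2dy+h^{2r}\|u\|_{\mathcal H}^2.$$

*Proof.* For a cube $P$ of side $\asymp h$, let $\pi_Pu$ be the $L_2(P)$-projection of $u$ onto polynomials of degree less than $r$. The Bramble–Hilbert lemma, including its fractional version (Dupont and Scott, 1980), and the Sobolev embedding give
$$\sup_P|u-\pi_Pu|\lesssim h^\nu|u|_{r,P}.\tag{4}$$
Here $|u|_{r,P}$ is the Sobolev–Slobodeckij seminorm, and $\sum_P|u|_{r,P}^2\lesssim\|u\|_{\mathcal H}^2$ for disjoint cubes.

Split $Q'$ into such cubes. A polynomial $\pi$ of degree less than $r$ satisfies $|\pi|\ge\frac12\sup_P|\pi|$ on a subcube of side $\asymp h$. On $\mathcal G$ it follows that $|P|\sup_P\pi^2$, $\int_P\pi^2dy$ and $\int_P\pi^2d\mu_Q$ are comparable. By (4), the same holds for $u$ up to an additive $Ch^{2r}|u|_{r,P}^2$. Sum over $P$. ∎

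**Lemma A.2 (Degrees of Freedom).** *For $x\in\Omega$, $h_-/2\le h\le H$ and $\ell\in[\ell_0,\ell_1]$,*
$$D_\theta\lesssim\operatorname{tr}S_\theta^2\le\operatorname{tr}S_\theta\lesssim D_\theta,\qquad D_\theta/m\lesssim|\mathbf w_\theta|^2\le v_\theta\lesssim D_\theta/m.$$

*Proof.* Cover the neighbours by $O(D_\theta)$ cubes of side $h$. By (4) and duality, every $c_\ell(X_i,\cdot)$ lies within distance $Ch^\nu$ of one subspace of $\mathcal H$ of dimension $O(D_\theta)$. The eigenvalues of $M_\theta$ beyond the first $O(D_\theta)$ therefore sum to at most $C\lambda mh^{2\nu}=CD_\theta$. Hence $\operatorname{tr}S_\theta\lesssim D_\theta$.

Next place $\lceil D_\theta\rceil$ disjoint translates $\phi_j$ of a smooth bump of width $\asymp h$ in $Q'$. For $u=\sum a_j\phi_j$,
$$\sum_{i\in\mathcal N(x)} u(X_i)^2\gtrsim nh^d|a|^2,\qquad\|u\|_\ell^2\lesssim h^{d-2r}|a|^2.$$
The second bound follows by interpolation between integer Sobolev orders. By the min–max principle, $M_\theta$ has $\lceil D_\theta\rceil$ eigenvalues $\gtrsim\lambda nh^{2r}=1$. Hence $\operatorname{tr}S_\theta^2\gtrsim D_\theta$.

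Identity (2) and Lemma A.1 give $|\mathbf w_\theta|^2\le v_\theta\lesssim(nh^d)^{-1}=D_\theta/m$. Finally, take a bump $\phi$ of radius $Rh$ with $\phi(x)=1$. Then
$$\Big|1-\sum_iw_{\theta,i}\phi(X_i)\Big|\le(v_\theta/\lambda)^{1/2}\|\phi\|_\ell\lesssim R^{-\nu}.$$
For a large constant $R$ the sum is at least $1/2$. Cauchy–Schwarz gives $|\mathbf w_\theta|^2\gtrsim(nh^d)^{-1}$. ∎

**Lemma A.3 (Noise).** *For $\tau\ge1$,*
$$\mathbb E\sup_{\theta\in\Theta:\,D_\theta\le\tau}|\mathbf w_\theta^T\boldsymbol\xi|^4\lesssim(\tau/m)^2.$$

*Proof.* Consider $\theta,\theta'$ in the box $\{2^k\le D_\theta\le2^{k+1}\}$. Strong convexity, (3) and Lemma A.2 give
$$|\mathbf w_{\theta'}-\mathbf w_\theta|^2\le q_\theta(\mathbf w_{\theta'})-q_\theta(\mathbf w_\theta)\le(e^{2C\Delta}-1)v_\theta\lesssim\Delta\,2^k/m.$$
The box is two-dimensional and has bounded diameter for $\Delta$. Dudley's tail inequality for sub-Gaussian processes (Vershynin, 2018, Section 8.1) therefore bounds the $L_4$-norm of the supremum over the box by $C(2^k/m)^{1/2}$. Sum over $1\le2^k\le\tau$. ∎

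## Appendix B. The Local Likelihood

**Lemma B.1.** *Fix $x\in\Omega$ and $\theta_0\in\Theta$, and let $\beta\ge A_{\theta_0}+D_{\theta_0}$. For each $t\ge0$, with probability at least $1-Ce^{-t}$,*
$$T_x:=A_{\hat\theta}+D_{\hat\theta}\lesssim\beta+t.$$
*If $\beta+t\le cm$, then on the same event $\big|m\hat\sigma^2(x)-|\boldsymbol\xi|^2\big|\lesssim\beta+t$.*

*Proof.* Since $T_x\le(B^2+1)m$, we may assume $t\le cm$. Write $\sigma^2=\sigma^2(x)$ and $\Lambda_0=\Lambda_{(H,\ell_0)}$. Let $\eta>0$ be a small constant, chosen below. Until it is chosen, only constants marked with $\eta$ depend on it.

*Step 1: the determinant.* If $M_{\theta'}\preceq e^zM_\theta$ with $z\ge0$, then
$$\Lambda_{\theta'}\le\Lambda_\theta+(e^z-1)\operatorname{tr}S_\theta.\tag{5}$$
In particular, $|\Lambda_{(H,\ell)}-\Lambda_0|\lesssim1$. The derivatives of $\Lambda_\theta$ and of $\Lambda_\theta-\operatorname{tr}S_\theta$ with respect to $\log\lambda$ are $\operatorname{tr}S_\theta$ and $\operatorname{tr}S_\theta^2$. Integrating from $h=H$ and using Lemma A.2, we obtain
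$$\Lambda_\theta-\Lambda_0\le CD_\theta,\qquad\Lambda_\theta-\Lambda_0-\operatorname{tr}S_\theta\ge c_2D_\theta-C\tag{6}$$
for some $c_2>0$.

*Step 2: concentration.* Take a grid of spacing $\eta$ in $(\log h,\log\ell)$ on $[h_-/2,H]\times[\ell_0,\ell_1]$, and add $\theta_0$ to it. We have
$$\mathrm{RSS}_\theta=|\boldsymbol\xi|^2+A_\theta+2\mathbf f^T(I-S_\theta)\boldsymbol\xi-\boldsymbol\xi^TS_\theta\boldsymbol\xi.$$
The Hanson–Wright inequality (Vershynin, 2018, Section 6.2) states that $\boldsymbol\xi^TS\boldsymbol\xi$ differs from its mean by at most $C(\|S\|_F\sqrt z+\|S\|z)$ with probability at least $1-2e^{-z}$. The noise variances in the window lie within a factor $1\pm\eta/2$ of $\sigma^2$, because $H\to0$. Also $|(I-S_\theta)\mathbf f|^2\le A_\theta$.

Apply this inequality and the sub-Gaussian tail bound with $z=t+\eta^2D_\theta$. The sum of $e^{-\eta^2D_\theta}$ over the grid is at most $C_\eta$. So for $t\le c_\eta m$, with probability at least $1-C_\eta e^{-t}$, we have $\big||\boldsymbol\xi|^2-m\sigma^2\big|\le\eta m\sigma^2$ and, at every grid point,
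$$\boldsymbol\xi^TS_\theta\boldsymbol\xi\le\sigma^2\operatorname{tr}S_\theta+C\eta D_\theta+C_\eta t,\qquad2|\mathbf f^T(I-S_\theta)\boldsymbol\xi|\le\tfrac12A_\theta+C\eta D_\theta+Ct.$$

*Step 3: comparison.* Put $L_0=m\log|\boldsymbol\xi|^2+\Lambda_0$. Step 2 and (6) give
$$L(\hat\theta)-L_0\le L(\theta_0)-L_0\le C(\beta+t).\tag{7}$$
By (3), there is a grid point $\theta'$ with $D_{\theta'}\ge D_{\hat\theta}$ and $M_{\hat\theta}\preceq M_{\theta'}\preceq e^{C\eta}M_{\hat\theta}$. Then $A_{\hat\theta}\lesssim A_{\theta'}$, and (5) gives $\Lambda_{\hat\theta}\ge\Lambda_{\theta'}-C\eta D_{\theta'}$. Moreover,
$$\mathrm{RSS}_{\hat\theta}\ge\mathrm{RSS}_{\theta'}\ge|\boldsymbol\xi|^2+\tfrac12A_{\theta'}-V,\qquad V=\sigma^2\operatorname{tr}S_{\theta'}+C\eta D_{\theta'}+C_\eta t.\tag{8}$$
Since $D_{\theta'}\lesssim m/\log^2n$, we have $V\le\eta m\sigma^2$ after decreasing $c_\eta$. Since $A_{\theta'}\le mB^2$,
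$$m\log\frac{\mathrm{RSS}_{\hat\theta}}{|\boldsymbol\xi|^2}\ge m\log\Big(1-\frac V{|\boldsymbol\xi|^2}\Big)+m\log\Big(1+\frac{A_{\theta'}}{2|\boldsymbol\xi|^2}\Big)\ge cA_{\theta'}-(1+C\eta)\frac V{\sigma^2}.$$
Combining this with (6) and Lemma A.2 yields
$$L(\hat\theta)-L_0\ge cA_{\theta'}+(c_2-C\eta)D_{\theta'}-C_\eta(1+t).$$
Choose $\eta$ with $C\eta\le c_2/2$. As $\beta\ge1$, (7) gives $A_{\theta'}+D_{\theta'}\lesssim\beta+t$, which proves the first claim.

For the second claim, (8) now gives $\mathrm{RSS}_{\hat\theta}\ge|\boldsymbol\xi|^2-C(\beta+t)$. The upper bound follows from (7) and $\Lambda_{\hat\theta}\ge\Lambda_0-C$. ∎

## Appendix C. From a Window to Its Centre

Fix a cell $Q$, a point $x\in Q$ and $\theta\in\Theta$. Let $\tilde\mu$ equal $\mu_Q$ on $Q'$ and Lebesgue measure outside $Q'$. By Lemma A.1, the form
$$\mathcal B(u,u')=\int uu'\,d\tilde\mu+h^{2r}\langle u,u'\rangle_\ell$$
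satisfies $\mathcal B(u,u)\asymp\|u\|_{L_2}^2+h^{2r}\|u\|_{\mathcal H}^2$. Define $G\in\mathcal H$ by $\mathcal B(G,u)=u(x)$ for all $u\in\mathcal H$.

Put $W(y)=1+|y-x|/h$ and $b=r+d/2$, so that $d<b<2r$. Fix $b'\in(d/2,r)$.

**Lemma C.1 (Decay).** *Uniformly in $x$ and $\theta$,*
$$|G|\lesssim h^{-d}W^{-b},\qquad\|W^bG\|_{L_2}\lesssim h^{-d/2},\qquad h^r\|W^{b'}J_\ell G\|_{L_2}\lesssim h^{-d/2}.$$

*Proof.* Change variables to $z=(y-x)/h$. The form $h^{-d}\mathcal B$ becomes an operator $\mathcal L:\mathcal H\to\mathcal H'$ whose norm and inverse norm are bounded by constants. It is the sum of multiplication by a measure and the multiplier $J^2$, where $J$ has symbol $C_{d,\nu}\kappa^{-\nu}(\kappa^2h^2+|\omega|^2)^{r/2}$. We have $G(y)=h^{-d}G_0(z)$, where $G_0=\mathcal L^{-1}\delta_0$.

For $|\zeta|\le1$, let $U_\zeta$ be multiplication by $e^{i\zeta\cdot z}$. It is uniformly bounded on $\mathcal H$ and $\mathcal H'$, so $\mathcal L_\zeta=U_\zeta\mathcal LU_{-\zeta}$ is uniformly invertible. Conjugation leaves the measure unchanged and shifts the symbol by $\zeta$.

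For a non-integer $\alpha\in(0,\rho)$, the function
$$\zeta\mapsto\frac{(\kappa^2h^2+|\omega-\zeta|^2)^{\rho/2}}{(1+|\omega|^2)^{\rho/2}}$$
has bounded $C^\alpha$ norm on the unit ball, uniformly in $\omega,h,\ell$. Indeed, the numerator is homogeneous of degree $\rho$ in $(\kappa h,\omega-\zeta)$ and smooth away from the origin.

Choose non-integers $\alpha\in(b,2r)$ and $\alpha'\in(b',r)$. Taking $\rho=2r$ shows that $\zeta\mapsto\mathcal L_\zeta$ is $C^\alpha$ in operator norm, and hence so is $\zeta\mapsto\mathcal L_\zeta^{-1}$. Since $U_\zeta\delta_0=\delta_0$, the map $\zeta\mapsto U_\zeta G_0=\mathcal L_\zeta^{-1}\delta_0$ is $C^\alpha$ with values in $\mathcal H$. Taking $\rho=r$ shows that $U_\zeta JG_0=(U_\zeta JU_{-\zeta})U_\zeta G_0$ is $C^{\alpha'}$ with values in $L_2$.

Finite differences of integer order $k>\alpha$ now give, for $|\zeta|\le1/k$,
$$\|(e^{i\zeta\cdot z}-1)^kG_0\|_{\mathcal H}\lesssim|\zeta|^\alpha,\qquad\|(e^{i\zeta\cdot z}-1)^kJG_0\|_{L_2}\lesssim|\zeta|^{\alpha'}.$$
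The embedding $\mathcal H\subset L_\infty$ and the choice $\zeta=z/|z|^2$ give $|G_0(z)|\lesssim(1+|z|)^{-\alpha}$. For $|z|\ge R\ge k$, the average of $|e^{i\zeta\cdot z}-1|^{2k}$ over $|\zeta|\le1/R$ is bounded below. Hence
$$\int_{|z|\ge R}G_0^2\lesssim R^{-2\alpha},\qquad\int_{|z|\ge R}(JG_0)^2\lesssim R^{-2\alpha'}.$$
Sum over dyadic $R$ and undo the change of variables. ∎

**Lemma C.2 (Growth).** *For $u\in\mathcal H$,*
$$\big\|(1+|\cdot-x|/H)^{-b}u\big\|_{L_2}\lesssim\|u\|_{L_2(Q')}+H^r\|u\|_{\mathcal H}.$$

*Proof.* We prove the stronger bound with the homogeneous seminorm $|u|_r=\||\omega|^r\hat u\|_{L_2}$. By scaling, take $x=0$ and $H=1$. Split $u=u_{\rm lo}+u_{\rm hi}$ at frequency $1$, so that $\|u_{\rm hi}\|_{L_2}\lesssim|u|_r$.

Choose $\gamma\in(\nu,r)$, and let $\pi$ be the Taylor polynomial of $u_{\rm lo}$ at $0$ of degree $\lfloor\gamma\rfloor$. Fourier inversion and Cauchy–Schwarz give
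$$|u_{\rm lo}(y)-\pi(y)|\lesssim|y|^\gamma\int_{|\omega|\le1}|\omega|^\gamma|\hat u|\lesssim|y|^\gamma|u|_r.$$
Restricting to $Q'$ bounds the coefficients of $\pi$ by $C(\|u\|_{L_2(Q')}+|u|_r)$. Finally, $(1+|y|)^{\gamma-b}$ is square integrable because $b-\gamma>d/2$. ∎

Choose a deterministic pair $(h_Q,g_Q)$ attaining $\mathcal C_Q(f)$ within a factor of two. Put
$$\beta_Q=2\mathcal C_Q(f)+\sum_{X_i\in Q^*}(f-g_Q)^2(X_i).$$
Averaging over the design gives $\mathbb E\beta_Q\lesssim\mathcal C_Q(f)$. By (1), Lemma B.1 applies at every $x\in Q$ with $\theta_0=(h_Q,\ell_0)$ and $\beta=\beta_Q$.

**Lemma C.3 (Bias Envelope).** *For every $\tau\ge\beta_Q$ there is a function $\Phi_\tau$ on $Q$, not depending on the noise, such that $\int_Q\Phi_\tau^2\lesssim\tau/n$ and*
$$|\bar f_{x,\theta}(x)-f(x)|\le\Phi_\tau(x)\quad\text{whenever }x\in Q,\ \theta\in\Theta\text{ and }A_\theta(x)\le\tau.$$

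*Proof.* Call such pairs $(x,\theta)$ admissible. Choose one, $(x_1,\theta_1)$, whose resolution $h_1$ is at least half the supremum of the admissible resolutions. Put $g=\bar f_{x_1,\theta_1}$. By (1),
$$\int(f-g)^2d\mu_Q+h_1^{2r}\|g\|_{\mathcal H}^2\lesssim\tau/n.\tag{9}$$
Lemma A.1, applied to $g-g_Q$ at resolution $\min(h_1,h_Q)$, then gives $\int_Q(f-g)^2\lesssim\tau/n$.

It remains to find an envelope for $u(x)$, where $u=\bar f_{x,\theta}-g$ and $(x,\theta)$ is admissible. Since $h\le2h_1$, (1), (9) and Lemma A.1 give
$$\|u\|_{L_2(Q')}^2+h^{2r}\|u\|_{\mathcal H}^2\lesssim\tau/n.\tag{10}$$
The first-order condition for (1), tested against $G$, reads
$$h^{2r}\langle G,\bar f_{x,\theta}\rangle_\ell=\frac1n\sum_{i\in\mathcal N(x)}G(X_i)(f-\bar f_{x,\theta})(X_i).$$
Inserting it into $u(x)=\mathcal B(G,u)$ gives $u(x)=I_1+I_2+I_3+I_4$, where
$$I_1=\int G(f-g)\,d\mu_Q,\qquad I_2=-h^{2r}\langle G,g\rangle_\ell,$$
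$$I_3=\frac1n\sum_{i\in\mathcal N(x),\,X_i\notin Q'}G(X_i)(f-\bar f_{x,\theta})(X_i),\qquad I_4=\int_{\mathbb R^d\setminus Q'}Gu\,dy.$$

*First term.* Split $Q'$ into cubes $P$ of side $\asymp h_-$. Define $e=(n|P|)^{-1}\sum_{X_i\in P}|f-g|(X_i)$ on $P$, and $e=0$ outside $Q'$. By (9) and Cauchy–Schwarz, $\|e\|_{L_2}^2\lesssim\tau/n$. Since $b>d$, Lemma C.1 gives
$$|I_1|\lesssim h^{-d}\int W^{-b}e\lesssim\mathcal Me(x),$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. This operator is bounded on $L_2$.

*Second term.* The function $\Gamma=|J_{\ell_0}g|+\int_{\ell_0}^{\ell_1}|\partial_\ell J_\ell g|\,d\ell$ dominates each $|J_\ell g|$ almost everywhere, and $\|\Gamma\|_{L_2}\lesssim\|g\|_{\mathcal H}$. By Lemma C.1,
$$I_2^2\lesssim h^{2r-d}\int W^{-2b'}\Gamma^2\lesssim\sum_{\rho=2h_1,\,h_1,\,h_1/2,\dots}\rho^{2r-d}\int\Big(1+\frac{|y-x|}\rho\Big)^{-2b'}\Gamma(y)^2dy.$$
The right side does not depend on $\theta$. Since $2b'>d$, its integral over $x$ is at most $Ch_1^{2r}\|g\|_{\mathcal H}^2\lesssim\tau/n$.

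*Third term.* Outside $Q'$ we have $|y-x|\gtrsim H$, so $|G|\lesssim h^{-d}(h/H)^b\le H^{-d}$. By (1),
$$|I_3|\lesssim\frac{\sqrt{m\tau}}{nH^d}=\sqrt{\tau/m}.$$

*Fourth term.* Outside $Q'$ we have $W\gtrsim(H/h)(1+|y-x|/H)$. Lemmas C.1 and C.2 with (10) give
$$|I_4|\lesssim h^{-d/2}(h/H)^{b}(H/h)^r\sqrt{\tau/n}=\sqrt{\tau/m}.$$

Since $|Q|\asymp m/n$, the sum of these four bounds and $|f-g|$ is the required envelope. ∎

## Appendix D. Proving Local Adaptivity and Calibration

**Proof of Theorem 1.** Condition on a design in $\mathcal G$, and put $\tau_k=C2^k\beta_Q$ for $k\ge0$. Let $E_k(x)$ be the event that $k$ is the least index with $T_x\le\tau_k$. For large $C$, Lemma B.1 gives $\mathbb P(E_k(x))\lesssim e^{-2^k}$, uniformly over $x\in Q$. On $E_k(x)$,
$$|\hat f_m(x)-f(x)|\le\Phi_{\tau_k}(x)+\sup_{D_\theta\le\tau_k}|\mathbf w_\theta^T\boldsymbol\xi|.$$
Lemmas C.3 and A.3 and Cauchy–Schwarz give
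$$\mathbb E\int_Q(\hat f_m-f)^2\lesssim\sum_k\Big(\frac{\tau_k}ne^{-2^k}+|Q|\frac{\tau_k}me^{-2^{k-1}}\Big)\lesssim\frac{\beta_Q}n.$$
By Lemma A.2, $\hat V(x)\lesssim(|\mathbf y|^2/m)(T_x/m)$. Cauchy–Schwarz bounds its expectation by $C\beta_Q/m$. Now average over the design, using $\mathbb E\beta_Q\lesssim\mathcal C_Q(f)$.

On $\mathcal G^c$ we still have $|\mathbf w_\theta|^2\le v_\theta\le\lambda\le n^C$. This event therefore contributes $o(1/n)$, which is absorbed because $\mathcal C_Q(f)\ge1$. ∎

**Proof of Theorem 2.** Choose a smooth, compactly supported $g$ within $\epsilon$ of $f$ in $L_2([-1,2]^d)$, and take $h=h_-$. The sets $Q^*$ have bounded overlap, so
$$\frac1n\sum_Q\mathcal C_Q(f)\lesssim\frac1{\log^2n}+\epsilon^2+h_-^{2\nu}\|g\|_{\mathcal H}^2.$$
As $\epsilon$ is arbitrary, the left side tends to zero. Theorem 1 gives $\mathcal R\to0$ and $\hat V(X_*)\to0$ in probability.

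For the cell containing $X_*$, we also have $\beta_Q/m\to0$ in probability. Lemma B.1 with $t=\sqrt m$ gives $\hat\sigma^2(X_*)-|\boldsymbol\xi|^2/m\to0$. Chebyshev's inequality and continuity of $\sigma^2$ give $|\boldsymbol\xi|^2/m-\sigma^2(X_*)\to0$. The limits of $CAL$ and $NLL$ follow by substitution. ∎

## Appendix E. Convergence Rates Proof

Put $Z=nH^{2s+d}$ and $a_*=d/(2s'+d)$. The rate in Theorem 3 is then $(1+Z^{a_*})/m$.

**Upper bound.** By Theorem 1, it suffices to show that the average of $\mathcal C_Q(f)$ over the cells is $\lesssim1+Z^{a_*}$.

Let $\mathcal K_{jQ}$ index the wavelets at level $j$ whose supports meet $Q^*$. Put $U_j=\max(1,2^jH)$, so that $|\mathcal K_{jQ}|\lesssim U_j^d$. Define
$$z_{jQ}=\max(H,2^{-j})^{-d/p}\,2^{j(s+d/2-d/p)}\|(f_{jk})_{k\in\mathcal K_{jQ}}\|_p.$$
A wavelet at level $j$ meets $O(\max(1,(2^jH)^{-d}))$ of the sets $Q^*$. By this count and Jensen's inequality,
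$$z_{jQ}\lesssim H^{-d/p},\qquad\operatorname{avg}_Qz_{jQ}^{2a}\lesssim1\quad\text{for }0<2a\le\min(p,2).\tag{11}$$

For $h=H/t$, let $g$ be the sum of $f_{jk}\psi_{jk}$ over $k\in\mathcal K_{jQ}$ and $2^{-j}\ge h$. Comparing the $\ell^2$ and $\ell^p$ norms at each level gives
$$n\|f-g\|_{L_2(Q^*)}^2+nh^{2r}\|g\|_{\mathcal H}^2\lesssim\sum_jF_{jQ}\min\{1,(U_j/t)^{2r}\},\tag{12}$$
where
$$F_{jQ}=Z\,U_j^{-2s'}\min(1,2^jH)^{2(\nu-s)}z_{jQ}^2.$$
Set $t_j=(U_j^{2r}F_{jQ})^{1/(2r+d)}$ if $F_{jQ}>U_j^d$, and $t_j=0$ otherwise. Take $t=\max(1,\sup_jt_j)$, and put $a_0=d/(2r+d)$. For every $a\in[a_0,1]$, both $t_j^d$ and the $j$-th summand in (12) are at most $U_j^{d(1-a)}F_{jQ}^a$.

Note that $a_0<a_*<1$. Taking $a=a_*$ and using $s\ge d/p$ gives
$$t_j^d\lesssim(ZH^{-2d/p})^{a_*}\le m^{a_*}=o(m/\log^2n).$$
Thus $h=H/t$ lies in $[h_-,H]$, and
$$\mathcal C_Q(f)\lesssim1+\sum_j\ \min_{a_0\le a\le1}U_j^{d(1-a)}F_{jQ}^a.\tag{13}$$

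For the Besov balls we have $2a_*<\min(p,2)$. This is clear when $p\ge2$. When $p<2$, it follows from $s'>d/2$ and $p\ge1$.

For levels with $2^jH<1$, take $a=a_*$. By (11) and $s<\nu$, their averaged contributions sum to $O(Z^{a_*})$.

For the other levels, put $\bar U=Z^{1/(2s'+d)}$. By (11), the averaged $j$-th term is
$$\lesssim Z^{a_*}(U_j/\bar U)^{(a_*-a)(2s'+d)}.$$
Choose $a$ slightly below $a_*$ when $U_j\le\bar U$, and slightly above it otherwise. The two geometric series sum to $O(Z^{a_*})$.

For bounded variation, $2a_*=p=1$, and the levels with $2^jH<1$ are handled as before. At the other levels, $z_{jQ}\lesssim z_Q$, where $Hz_Q$ is the variation of $f$ on a $CH$-neighbourhood of $Q$. Summing the two geometric series before averaging gives $O((Zz_Q^2)^{1/2})$. Since $\operatorname{avg}_Qz_Q\lesssim1$, the bound follows. ∎

**Lower bound.** Let $\chi$ be smooth, compactly supported and equal to one on $[-1,2]^d$. For small $\epsilon$, the functions $\pm\epsilon m^{-1/2}\chi$ lie in $\mathcal F$. On $\mathcal G$, the two laws of $\mathbf y$ have bounded Kullback–Leibler divergence. Le Cam's two-point bound at each $x$ gives worst-case risk $\gtrsim1/m$.

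For $p\ge2$, the second term equals $1/m_*$, and Stone's bound applies. For $p<2$, we may assume that $Z$ exceeds a large constant. Choose $j$ with $U=2^jH\asymp\bar U$. Place one level-$j$ wavelet inside each cell, with coefficient $\epsilon2^{-js'}H^{d/p}$. Their sum $f$ lies in $\mathcal F$ for small $\epsilon$.

Each support has volume $\asymp m/(nU^d)\gtrsim\sqrt m/n$. On $\mathcal G$, every window therefore satisfies
$$|\mathbf f|^2\lesssim\epsilon^2ZU^{-2s'}\asymp\epsilon^2U^d.$$
Moreover, $|f|\gtrsim\epsilon U^d/\sqrt m$ on a subset of $\Omega$ of volume $\gtrsim U^{-d}$.

Put $\tau=1+\epsilon^2U^d$. Apply Lemma B.1 with $\theta_0=(H,\ell_0)$, followed by Lemmas A.2 and A.3. At each $x$, with probability at least $1/2$, we have $D_{\hat\theta}\lesssim\tau$ and
$$|\hat f_m(x)|\le|\mathbf w_{\hat\theta}||\mathbf f|+|\mathbf w_{\hat\theta}^T\boldsymbol\xi|\lesssim\tau/\sqrt m.$$
The constants do not depend on $\epsilon$. Choose $\epsilon$ small, and then the threshold for $Z$ large. On the subset above, the last bound is then at most $|f(x)|/2$. Hence $\mathcal R\gtrsim U^d/m\asymp Z^{a_*}/m$. ∎

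**Proof of Corollary 4.** In (a) we have $m\ge m_*$ and $s'=s$. On $\mathcal G$, predictions on $E$ depend only on values of $f$ within distance $C_1H\to0$ of $E$. Theorem 3 therefore applies, and $\mathcal G^c$ is negligible as in Appendix D.

For (b), condition on the training sample. The excess validation loss of a clipped candidate $g$ is
$$\mathcal E=\mathbf 1_\Omega(X)\big[(g-f)^2(X)-2\xi(g-f)(X)\big].$$
By (A.3), $\mathbb E|\mathcal E|^k\le k!\,C^k\,\mathbb E\mathcal E$ for $k\ge2$. Bernstein's inequality shows that its sample mean is within $\frac12\mathbb E\mathcal E+Ct/n$ of $\mathbb E\mathcal E$ with probability at least $1-2e^{-t}$.

There are $O(\log n)$ candidates. A union bound and integration over $t$ bound the selected risk by $C\min_m\mathcal R(\hat f_m,f)+C\log\log n/n$. One candidate has $m\asymp m_*$, so Theorem 3 completes the proof. ∎

## Appendix F. Proving the Lower Bounds for Global Tuning

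Choose $j$ with $\rho=2^{-j}\asymp n^{-1/(2s'+d)}$. The claimed rate is then $\rho^{2s'}\asymp(n\rho^d)^{-1}$.

Let $f^{(k)}=\epsilon\rho^{s'}\psi_{jk}$, where $\psi_{jk}$ ranges over the translates of one wavelet that are supported in $\Omega$. These functions lie in $\mathcal F$ for small $\epsilon$. There are disjoint cubes $P_k$ of side $\asymp\rho$ and total volume $\gtrsim1$ on which $|f^{(k)}|\ge\frac12\|f^{(k)}\|_\infty$.

Condition on a design in $\mathcal G$. A linear predictor has variance $\gtrsim|\mathbf w(x)|^2$, where $\mathbf w(x)$ collects its weights on covariates in $[-1,2]^d$. Also,
$$\Big|\sum_iw_i(x)f^{(k)}(X_i)\Big|\lesssim|\mathbf w(x)|(n\rho^d)^{1/2}\|f^{(k)}\|_\infty.$$
So there is $c_3>0$ such that the absolute bias at $x\in P_k$ is at least $\frac14\|f^{(k)}\|_\infty$ whenever
$$|\mathbf w(x)|^2\le c_3(n\rho^d)^{-1}.\tag{14}$$

*(a)* If (14) fails on at least half of $\bigcup_kP_k$, the integrated variance is $\gtrsim(n\rho^d)^{-1}$. Otherwise the integrated squared bias, averaged over $k$, is $\gtrsim\rho^{2s'}$. Taking the expectation over the design shows that some $f^{(k)}$ has risk $\gtrsim\rho^{2s'}$.

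*(b)* Fix any $k$ and put $f_n=f^{(k)}$. By Lemma A.2, $|\mathbf w_\theta(x)|^2\asymp(nh^d)^{-1}$ throughout $\Omega$. If $h\ge C\rho$ for a large constant $C$, then (14) holds on $P_k$ and the integrated squared bias is $\gtrsim\rho^{2s'}$. If $h<C\rho$, the integrated variance is $\gtrsim(n\rho^d)^{-1}$. ∎
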